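# The Critical Margin for Preserving the Signs of Dot Products in Bounded Dimension is 1/7

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random projection preserves the sign of a dot product with high probability, provided the two vectors are not close to orthogonal. To preserve all signs between two finite sets of vectors one applies a union bound, and the target dimension then grows with the size of the sets. We ask when this growth can be avoided, allowing arbitrary data-dependent maps, one for each set.

We show that there is a critical angle. If every cosine between the two sets has absolute value at least $\gamma>1/7$, then all signs can be preserved in a dimension that depends on $\gamma$ alone. At $\gamma=1/7$ no fixed dimension suffices. The upper bound comes from a structure theorem: above $1/7$, the signs are determined by a bounded number of equality tests. More generally, we find the critical curve for dot products that avoid any given interval, leaving only part of the curve itself undecided. For Euclidean distances between two sets that are all at most $1$ or at least $c$, the dimension needed to distinguish near from far is bounded when $c>\sqrt3$ and unbounded when $c<\sqrt3$.

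**Keywords:** Dot product preservation; Margin; Sign-rank; Random projection; Compressive classification

## 1. INTRODUCTION

A linear classifier uses only the sign of a dot product, so sign preservation is the basic requirement on dimensionality reduction for classification. Kabán [16] studied this for subgaussian random projection (RP) to $k$ dimensions, and gave the bound $\exp(-k\cos^2\theta/8)$ on the probability of a sign flip at angle $\theta$. For Gaussian RP the constant $8$ can be replaced by $2$ [7]. For a single pair, therefore, only near-orthogonality causes difficulty, and acute and obtuse angles behave alike.

Now take $N$ data points and $N$ classifiers such that every pair has $|\cos\theta|\ge\gamma$. The union bound shows that $O(\gamma^{-2}\log N)$ dimensions preserve all signs [2, 4]. Linial, Mendelson, Schechtman and Shraibman [20] raised the question of whether some other representation can remove the dependence on $N$. In matrix language: is the sign-rank bounded in terms of the margin?

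This is Open Problem 1.3 of Göös, Harms, Imbach and Sokolov [8]. They proved that the main conjectured counterexamples have bounded sign-rank, leaving the finite-field rank problems of [21] as candidates. If near-orthogonal pairs are allowed to be present and are simply ignored, then no margin below $1$ bounds the dimension [13]. The question concerns sets with no such pairs.

In this paper we determine exactly the margins for which the answer is positive: **the dimension is bounded if and only if $\gamma>1/7$.** The critical angle differs from a right angle by $\arcsin(1/7)\approx8.2^\circ$.

Above the critical margin we prove more. The entire pattern of signs is determined by a bounded number of tests of the form $f(x)=g(y)$. The proof is elementary, and it applies to dot products that avoid any sufficiently wide interval. A matching construction shows that our condition on the interval is sharp. The same theorem gives the critical ratio $\sqrt3$ for Euclidean distances.

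These are existence results. The maps are nonlinear and depend on the two sets. Our dimension bound is doubly exponential in a power of $1/(\gamma-1/7)$. The lower bound uses Ramsey theory and gives no useful rate of growth in $N$.

### 1.1 Background and motivation

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and let $-1\le b<a\le1$.

**Definition (gap and realisation).** Finite sets $X,Y\subset\mathbb B$ have *gap* $(b,a)$ if no product $x^Ty$, with $x\in X$ and $y\in Y$, lies in the open interval $(b,a)$. The *label* $S(x,y)$ is $+1$ if $x^Ty\ge a$ and $-1$ if $x^Ty\le b$. A *realisation* in $\mathbb R^k$ is a pair of maps $\phi:X\to\mathbb R^k$, $\phi':Y\to\mathbb R^k$ with
$$S(x,y)\,\phi(x)^T\phi'(y)>0\qquad\text{for all }x\in X,\ y\in Y.$$
Let $K(a,b)\le\infty$ be the least $k$ that suffices for every $d$ and all such $X,Y$.

**Definition (equality test).** An *equality test* is a condition $f(x)=g(y)$, where $f$ and $g$ are arbitrary maps from $X$ and $Y$ into a common set. In particular, any condition "$x\in X_0$ and $y\in Y_0$" is an equality test.

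**Lemma 1.1 ([12]).** *If the labels are a function of the outcomes of $Q$ equality tests, they can be realised in dimension $4^Q$.*

*Proof.* We use induction on $Q$; the case $Q=0$ is trivial. Write the last test as $f(x)=g(y)$ with integer values. Setting its outcome to true or false gives two labelings, represented by real matrices $M_1$ and $M_0$ of rank at most $4^{Q-1}$. For large $C$, the matrix $M_1(x,y)+C(f(x)-g(y))^2M_0(x,y)$ has the required signs, and its rank is at most $(1+3)4^{Q-1}$. □

The lower bound uses the following classical results. For a finite alphabet $\Sigma$, call a map $\Sigma^e\to\Sigma^n$ an *embedding* if:

- each output position is a constant letter or a copy of an input position;
- every input position is copied;
- the first copies occur in the order of the inputs.

Compositions of embeddings are embeddings.

**Theorem 1.2 (Graham–Rothschild [9]).** *Given $\Sigma$, $e\le D$ and a number of colours, the following holds for large $n$. For every colouring of the embeddings $\Sigma^e\to\Sigma^n$ there is an embedding $\iota:\Sigma^D\to\Sigma^n$ whose compositions with embeddings $\Sigma^e\to\Sigma^D$ all have the same colour.*

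By repeated application, one $\iota$ can serve all $e\le D$ simultaneously.

**Theorem 1.3 (Kirchberger [19]).** *Two finite families of points in $\mathbb R^j$ can be strictly separated by a hyperplane if every subfamily of at most $j+2$ of the points can be so separated.*

**Theorem 1.4 (Haussler [14]).** *For all $t$ and $\beta>0$ there is $P$ with the following property. Under any probability measure, a class of $\pm1$-valued functions of VC dimension at most $t$ contains at most $P$ functions that pairwise disagree with probability at least $\beta$.*

We also use that halfspaces in $\mathbb R^k$ have VC dimension $k+1$, and hence cut at most $(t+1)^{k+1}$ subsets from any $t$ points.

## 2. THE CRITICAL GAP FOR THE DOT PRODUCT

Define
$$\psi(s)=\max_{1/2\le t\le1}\,(3t^2s-2t^3).$$
This function is increasing and $3$-Lipschitz. It equals $(3s-1)/4$ for $s\le1/2$, and $s^3$ for $1/2\le s\le1$.

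**Theorem 2.1 (Dot products with a gap).** *Let $-1\le b<a\le1$, and put*
$$\eta=\min\{\psi(a)-b,\ \psi(-b)+a\}.$$

1. *If $\eta>0$, the labels of any $X,Y$ with gap $(b,a)$ are a function of the outcomes of at most $Q$ equality tests, where*
$$\log Q\le(CJ/\eta)^{4J+3},\qquad J=\lceil9/(a-b)^2\rceil,$$
*and $C$ is an absolute constant. Hence $K(a,b)\le4^Q$.*
2. *If $\eta<0$, then $K(a,b)=\infty$. The same holds if $\eta=0$ and $-1/2\le b<a\le1/2$. The examples consist of unit vectors.*

We prove Part 1 here and Part 2 in Section 3.

The idea is to approximate $x$ by a function of $y$, and $y$ by a function of $x$, and then repeat. The next inequality shows that this preserves the label. After a bounded number of steps two consecutive approximations nearly agree, and rounding them produces an equality test.

**Lemma 2.2.** *Let $u,v,u',v'\in\mathbb B$. Suppose that each of*
$$(u-u')^Tu',\quad(u-u')^Tv,\quad(v-v')^Tv',\quad(v-v')^Tu$$
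*has absolute value at most $\delta$. Then*
$$u'^Tv'\ge\psi(u^Tv)-6\delta,\qquad-u'^Tv'\ge\psi(-u^Tv)-6\delta.$$

*Proof.* Let $t\in[1/2,1]$, $p=u'-tv$ and $q=v'-tu$. Since $t\ge1/2$,
$$
\begin{aligned}
0&\le p^Tq+t\|p\|^2+t\|q\|^2\\
&=u'^Tv'-3t^2u^Tv+t^3(\|u\|^2+\|v\|^2)\\
&\qquad+2t^2\big[(u-u')^Tv+(v-v')^Tu\big]-t\big[(u-u')^Tu'+(v-v')^Tv'\big]\\
&\le u'^Tv'-3t^2u^Tv+2t^3+6\delta.
\end{aligned}
$$
Optimising over $t$ gives the first inequality. Negating $v$ and $v'$ gives the second. □

At $t=1/2$ and $\delta=0$ this reads $3u^Tv-4u'^Tv'\le1$. So a product at least $\gamma$ cannot turn into a product at most $-\gamma$ when $7\gamma>1$. This is the source of the critical value.

*Proof of Theorem 2.1, Part 1.* Put $\Delta=a-b$. Since $\psi(a)\le a$, we have $\eta\le\Delta\le2$. Set
$$\epsilon=\frac{\eta}{16J},\qquad\delta=\frac{\epsilon^2}{4},\qquad T=\left\lceil\frac8{\epsilon^2}\right\rceil.$$
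Then $6\delta<\eta/2$ and $J\delta\le\min\{\Delta,1\}/2$. We may assume that both labels occur.

**Rows and columns.** Call $u\in\mathbb B$ a *row of order $j$* if for every $z\in\mathbb B$ there is $x\in X$ with $|(u-x)^Tz|\le j\epsilon$. Define *columns of order $j$* in the same way using $Y$. A *row* or *column* means one of order $J$; this includes all lower orders.

Let $u$ be a row and $v$ a column. Then $u^Tv$ is within $\eta/16$ of some $x^Tv$, which is within $\eta/16$ of some $x^Ty$. Therefore
$$u^Tv\ge a-\eta/8\qquad\text{or}\qquad u^Tv\le b+\eta/8.\tag{1}$$
Extend the label by setting $S(u,v)=+1$ in the first case and $-1$ in the second. The two ranges are at least $3\Delta/4$ apart, so
$$\text{two row–column products within }\Delta/2\text{ of each other have the same label.}\tag{2}$$

Call two rows *equivalent* if they have the same label against every column. By (2), rows at distance at most $\Delta/2$ are equivalent. Choose a representative $[u]_r$ in each class, and let $[u]_r$ be some fixed row when $u$ is not a row. Define $[v]_c$ for columns in the same way.

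**Cost and splitting.** Let $A$ be a set of positive pairs and $B$ a set of negative pairs. Their *cost* is the least number of equality tests such that each member of $A$ differs from each member of $B$ in the outcome of some test. The cost is subadditive in each argument. It is zero exactly when $A$ or $B$ is empty.

We start with all positive pairs in $A$ and all negative pairs in $B$; our task is to bound this initial cost. To *split* $A$ or $B$ means to partition it and keep a part of largest cost. A split into $p$ parts divides the cost by at most $p$, and both sets stay nonempty. We will reach cost $1$ after a bounded number of splits.

**Chains and checks.** Each of $A$ and $B$ has its own two *chains* $u_0,\dots,u_J$ and $v_0,\dots,v_J$, whose members are maps $X\times Y\to\mathbb B$. Statements about a pair in $A$ refer to the chains of $A$, and similarly for $B$.

Always $u_0=x$ and $v_0=y$. For even $j$, the map $u_j$ depends only on $x$ and $v_j$ only on $y$. For odd $j$ the roles are exchanged. Initially all members with $j\ge1$ are zero.

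Let $z$ be a map into $\mathbb B$ that depends only on the same argument as $u_{j+1}$. To *check* the link $(u_j,u_{j+1})$ against $z$, split the set that owns the chain according to whether $(u_j-u_{j+1})^Tz$ is above $\delta$, below $-\delta$, or in $[-\delta,\delta]$.

- If the last part is kept, the check passes.
- Otherwise the check fails. Replace $u_{j+1}$ by the nearest point of $\mathbb B$ to $u_{j+1}+\delta z$ or $u_{j+1}-\delta z$, respectively, and reset all later members of the chain to zero.

Links of the $v$-chains are checked in the same way.

A failure decreases $\|u_j-u_{j+1}\|^2$ by at least $\delta^2$ at every surviving pair. This quantity is at most $1$ after a reset, and any change of $u_j$ resets $u_{j+1}$. Thus each member is updated at most $\delta^{-2}$ times between its resets. For each chain, the list of update counts since the last resets increases lexicographically at every failure in that chain. Hence there are fewer than
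$$R=4(1+\delta^{-2})^J\tag{3}$$
failures in total.

We now run *rounds* consisting of the three steps below. Any failure ends the round and starts a new one, with the current sets and chains. We show that a round without a failure reaches cost $1$.

**Step 1: the chains preserve labels.** Process the links of each of the four chains in increasing order. We describe a link $(u_j,u_{j+1})$ of $A$ for which $u_{j+1}$ depends on $y$; all other cases are symmetric.

First check the link against $u_{j+1}$ and against $v_j$. Then do the following for $i=1,\dots,T$. For each $y$, choose $x'$ with $(x',y)$ in the current $A$ and put $z_i(y)=u_j(x')$; put $z_i(y)=0$ if there is no such $x'$. Check the link against $z_i$.

Suppose inductively that $u_j$ is a row of order $j$ throughout $A$. Fix a pair that survives these checks, and write $e_i=z_i(y)-u_{j+1}(y)$. For $i<i'$, the pair used to define $z_{i'}(y)$ had already passed the checks against $u_{j+1}$ and $z_i$. Hence $|e_i^Te_{i'}|\le2\delta$. Also $\|e_i\|\le2$. For any $z\in\mathbb B$ and suitable signs,
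$$\min_i|e_i^Tz|\le\Big\|\frac1T\sum_i\pm e_i\Big\|\le\sqrt{4/T+2\delta}\le\epsilon.$$
Each $z_i(y)$ is a row of order $j$, so $u_{j+1}(y)$ is a row of order $j+1$.

After this step, at every surviving pair, all $u_j$ are rows, all $v_j$ are columns, and Lemma 2.2 applies to $(u_j,v_j,u_{j+1},v_{j+1})$. If $S(u_j,v_j)=+1$, then
$$u_{j+1}^Tv_{j+1}\ge\psi(a)-3\eta/8-6\delta>b+\eta/8,$$
so the next label is also $+1$ by (1). The second inequality of Lemma 2.2 treats the label $-1$ in the same way. Therefore, for all $j$,
$$S(u_j,v_j)=+1\ \text{ on }A,\qquad S(u_j,v_j)=-1\ \text{ on }B.\tag{4}$$

**Step 2: two equality tests.** The checks against $u_{j+1}$ give
$$\sum_{j<J}\|u_j-u_{j+1}\|^2=\|u_0\|^2-\|u_J\|^2-2\sum_{j<J}(u_j-u_{j+1})^Tu_{j+1}\le2.$$
So at each pair of $A$ some $j<J$ has $\|u_j-u_{j+1}\|\le\Delta/2$. Split $A$ according to the least such $j$. On the part kept, $[u_j]_r=[u_{j+1}]_r$. One side depends only on $x$ and the other only on $y$. We obtain row-valued maps $f,g$ with $f(x)=g(y)$ on $A$.

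Do the same with the $v$-chain of $B$. This gives an index $l$ and column-valued maps $f',g'$ with $f'(x)=g'(y)=[v_l]_c$ on $B$.

Split $B$ according to whether $f(x)=g(y)$. If the part where this is false is kept, the cost is $1$ and we stop. Likewise, split $A$ according to whether $f'(x)=g'(y)$, and stop if the part where this is false is kept. In the remaining case we may write, throughout $A\cup B$,
$$\bar u=f(x)=g(y),\qquad\bar v=f'(x)=g'(y).$$

**Step 3: one test separates what remains.** Each of $\bar u$ and $\bar v$ can be expressed as a function of either argument. We may therefore check every link of both $u$-chains against $\bar v$, and every link of both $v$-chains against $\bar u$. Summing along the chains and using $J\delta\le\Delta/2$ with (2), we get for all $i$
$$S(x,\bar v)=S(u_i,\bar v),\qquad S(\bar u,y)=S(\bar u,v_i).$$
On $A$, the row $\bar u$ is equivalent to $u_j$. On $B$, the column $\bar v$ is equivalent to $v_l$. Together with (4), this gives
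$$
\begin{array}{lll}
\text{on }A:&S(\bar u,y)=+1,&S(x,\bar v)=S(\bar u,\bar v),\\
\text{on }B:&S(\bar u,y)=S(\bar u,\bar v),&S(x,\bar v)=-1.
\end{array}
$$
Consider the condition
$$S(x,f'(x))=S(f(x),f'(x))\quad\text{and}\quad S(g(y),y)=+1.$$
Its first half concerns only $x$ and its second only $y$, so it is an equality test. It holds on $A$. On $B$, its first half forces $S(\bar u,\bar v)=-1$, and then its second half fails. Hence the cost is $1$.

**Counting.** A round makes at most $4J(T+3)$ checks, two splits into $J$ parts and two splits into $2$ parts. By (3) there are at most $R$ rounds. The initial cost is thus at most
$$\big(4J^2\,3^{4J(T+3)}\big)^R.$$
Substituting $\delta^{-2}=16(16J/\eta)^4$ and the value of $T$ gives the stated bound on $Q$. Lemma 1.1 gives the bound on $K(a,b)$. □

## 3. SHARPNESS OF THE CRITICAL GAP

We now construct examples that attain the cubic relation in Lemma 2.2.

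**Theorem 3.1.** *Let $\nu\ge1$ be an integer and $\lambda=\sqrt{1-2^{-\nu}}$. For every $k$ there are finite sets $X,Y$ of unit vectors such that each $x^Ty$ equals $\lambda$ or lies in $[0,\lambda^3]$, and the resulting labels have no realisation in $\mathbb R^k$.*

### 3.1 The construction

Put $\mu=2^{-\nu}$ and $\Sigma=\mathbb F_2^\nu$. The integers $m$ and $n$ will be chosen later. Let $W$ be the dual of the $\mathbb F_2$-space of polynomial functions of degree at most $\nu$ on $\Sigma^m=\mathbb F_2^{\nu m}$. Let $\mathcal D\subset W$ consist of the evaluation functionals $\mathrm{ev}_p$, $p\in\Sigma^m$.

A *point* is a word in $W^n$. A *line* is a set $x_0+\{0,v\}^n$ with $v\in\mathcal D$. The label of a point and a line will be $+1$ exactly when the point lies on the line.

Let $\chi$ be the product of $\nu$ independent, uniformly random affine functions on $\mathbb F_2^{\nu m}$. For $w\in W$ put $\pi(w)=\Pr\{w(\chi)=1\}$. Clearly $\pi(v)=\mu$ for $v\in\mathcal D$. Below, $\mathbf 1$ denotes the constant polynomial.

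**Lemma 3.2.** *If $w\ne0$, then $\pi(w)\ge\mu$. If also $w(\mathbf 1)=0$, then $\pi(w)\ge2\mu(1-\mu)$.*

*Proof.* We use induction on the degree $\nu$, with the number of variables fixed. For $\nu=1$, every nonzero $w$ has $\pi(w)=1/2$.

For $\nu\ge2$ and an affine function $\ell$, define $w_\ell(F)=w(\ell F)$ on polynomials of degree at most $\nu-1$. Products of $\nu$ affine functions span the polynomials of degree at most $\nu$, so the linear map $\ell\mapsto w_\ell$ has a nonzero image $Z$. For random $\ell$, the functional $w_\ell$ is uniform on $Z$. It is nonzero with probability at least $1/2$, which proves the first bound.

Suppose $\dim Z=1$, and choose affine functions with $w(\ell_1\cdots\ell_\nu)=1$. All $w_{\ell_i}$ are nonzero and hence equal. Replacing the factors one at a time by $\ell_1$ gives $w(\ell_1)=w(\ell_1^\nu)=1$. Thus $w_{\mathbf 1}\ne0$, so $w_{\mathbf 1}=w_{\ell_1}$, and $w(\mathbf 1)=w(\ell_1)=1$.

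Consequently $w(\mathbf 1)=0$ implies $\dim Z\ge2$. Then at least $3/4$ of the elements of $Z$ are nonzero, and at least $1/4$ are nonzero and vanish at $\mathbf 1$. Their inductive bounds are $2\mu$ and $4\mu(1-2\mu)\ge2\mu$, respectively. Hence
$$\pi(w)\ge\tfrac12\cdot2\mu+\tfrac14\cdot4\mu(1-2\mu)=2\mu(1-\mu).\qquad□$$

Let $v\in\mathcal D$ and $w\notin\{0,v\}$. Both $w$ and $w+v$ are nonzero, and one of them vanishes at $\mathbf 1$. Therefore
$$\Pr\{v(\chi)=0,\ w(\chi)=1\}=\tfrac12\big(\pi(w)+\pi(w+v)-\pi(v)\big)\ge\mu(1-\mu).\tag{5}$$

For a point $x$, write $x(\chi)=(x_1(\chi),\dots,x_n(\chi))\in\mathbb F_2^n$. Take orthonormal vectors $e_{\chi,c}$ with $c\in\mathbb F_2^n$. Assign to the point $x$ and the line $L=x_0+\{0,v\}^n$ the unit vectors
$$U_x=\sum_\chi\sqrt{\Pr(\chi)}\;e_{\chi,x(\chi)},\qquad V_L=\frac1\lambda\sum_{\chi:\,v(\chi)=0}\sqrt{\Pr(\chi)}\;e_{\chi,x_0(\chi)}.$$
Then
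$$U_x^TV_L=\lambda^{-1}\Pr\{v(\chi)=0,\ (x+x_0)(\chi)=0\}.$$
This equals $\lambda$ if $x\in L$. Otherwise some letter of $x+x_0$ lies outside $\{0,v\}$, and (5) bounds the product by $(1-\mu)^2/\lambda=\lambda^3$. So the dot products are as claimed. It remains to rule out a realisation.

### 3.2 From a realisation to simple orientations

A realisation lets us say which of two parallel lines lies above the other. The next lemma shows that these comparisons have bounded VC dimension as the direction varies.

**Lemma 3.3.** *Let $t$ satisfy $2^t>(t+1)^{2k(k+1)}$, and let $n$ be sufficiently large in terms of $k$, $t$ and $|W|$. Suppose the point–line labels have a realisation in $\mathbb R^k$. Then there are signs $s_v(r,r')$, for $v\in\mathcal D$ and $r,r'\in W$ with $r+r'\notin\{0,v\}$, such that:*

*(a) $s_v(r',r)=-s_v(r,r')$;*

*(b) $s_v(r+v,r')=s_v(r,r')$;*

*(c) on the pairs with $r+r'\notin\mathcal D\cup\{0\}$, the class $\{s_v:v\in\mathcal D\}$ has VC dimension less than $t$.*

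*Proof.* Put $\omega=|W|^t$, $T=3\omega^6(k+2)^2$ and $D=2^T|W|+t$. Let $\phi:W^n\to\mathbb R^k$ be the map on points. A hyperplane strictly separates the image of each line from the images of all other points.

**Homogeneity.** An affine function on $\mathbb R^k$ is *monic of level $j$* if it is the $j$-th coordinate plus an affine function of the earlier coordinates. Every nonconstant affine function is a multiple of a monic one.

Colour an embedding $\iota:W^e\to W^n$ by recording, for each $j\le k$, the set of functions $\operatorname{sign}(h\circ\phi\circ\iota):W^e\to\{-1,0,1\}$ with $h$ monic of level $j$. The number of colours does not depend on $n$. By Theorem 1.2, after composing $\phi$ with an embedding we may assume that it is defined on $W^D$ and satisfies:

**(H)** For each $e\le D$, all embeddings $W^e\to W^D$ have the same colour.

Lines are still separated from their complements. Indeed, two words lie on a common line of direction $v$ exactly when their images under an embedding do.

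Fix $v\in\mathcal D$. Index the first $D-t$ positions by pairs $(I,c)$ with $I\subseteq\{1,\dots,T\}$ and $c\in W$. Order them by $\sum_{\tau\in I}2^\tau$, and then by a fixed order on $W$. Let $H_\tau$ be the word whose letter at $(I,c)$ is $c+v$ if $\tau\in I$, and $c$ otherwise. For a *tail* $\xi\in W^t$, apply $\phi$ to the concatenation and write
$$z_\tau(\xi)=\phi(H_\tau\xi).$$
Call $\xi,\xi'$ *$j$-separable* if some affine function of the first $j$ coordinates is negative at all $z_\tau(\xi)$ and positive at all $z_\tau(\xi')$. No pair is $0$-separable.

**Claim 1.** *If $\xi,\xi'$ are not $j$-separable, then each affine function $h$ of the first $j$ coordinates satisfies $h(z_\tau(\xi))\le0<h(z_\tau(\xi'))$ for at most $k+1$ indices $\tau$.*

Given indices $\tau_1<\dots<\tau_{k+2}$, form the analogous shorter words $\bar H_i$ with $k+2$ in place of $T$. Consider the map that copies input position $(\{i:\tau_i\in I\},c)$ to output position $(I,c)$ and keeps the tail. Our ordering makes this an embedding, and it sends $\bar H_i\xi$ to $H_{\tau_i}\xi$.

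By (H), if the stated inequalities can be satisfied on one set of $k+2$ indices, they can be satisfied on every such set. Subtracting a small constant makes them strict. Theorem 1.3 then shows that $\xi,\xi'$ are $j$-separable. This proves the claim.

**Claim 2.** *If $\xi^*$ is obtained from $\xi$ by adding $v$ to one letter, then $\xi,\xi^*$ are not $k$-separable.*

Say the letter is $\xi_i$. For each $I$, consider the embedding $W^{D-t}\to W^D$ that keeps its input and appends $\xi$, except that the $i$-th tail position copies position $(I,\xi_i)$. It sends $H_\tau$ to $H_\tau\xi^*$ if $\tau\in I$, and to $H_\tau\xi$ otherwise. A separator would therefore cut out the subset $I$ under this embedding. By (H), halfspaces would cut out all subsets of $T$ points under a single embedding. This is impossible because $T>k+1$, proving the claim.

**Definition of the signs.** Suppose $\xi+\xi'\notin\{0,v\}^t$. The words $H_\tau\xi$ lie on one line, which contains none of the words $H_\tau\xi'$. So the pair is $k$-separable.

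Let its *level* be the least $j$ for which it is $j$-separable. Choose a monic function $f_{\xi,\xi'}$ of that level which strictly separates the two families, and let $s(\xi,\xi')$ be its sign at the points $z_\tau(\xi')$. This sign does not depend on the choice, since the difference of two oppositely oriented choices would separate at a lower level. In particular, $s$ is antisymmetric.

Suppose $\xi,\xi'$ differ in only one position, where their letters are $r,r'$. Apply (H) to the embeddings $W^{D-t+1}\to W^D$ that fill the other tail positions with constants. It shows that $s(\xi,\xi')$ depends only on $r,r'$. Call this sign $s_v(r,r')$. Then (a) holds.

**A good index.** Let $\mathcal F$ consist of the chosen functions $f_{\xi,\xi'}$, their negatives and their pairwise differences. Then $|\mathcal F|\le3\omega^4$. Claim 1 excludes at most $3\omega^6(k+1)^2<T$ indices in all. So there is an index $\tau$ for which $z=z_\tau$ has the following property:

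**(G)** If $h\in\mathcal F$ depends only on the first $j$ coordinates, and $\xi,\xi'$ are not $j$-separable, then $h(z(\xi))>0$ if and only if $h(z(\xi'))>0$.

**Proof of (b).** Let $\xi,\xi'$ have level $j$ and sign $\sigma$. Put $f=f_{\xi,\xi'}$, and let $\xi^*$ be as in Claim 2. By (G), $\sigma f$ is negative at $z(\xi^*)$, as it is at $z(\xi)$. It is positive at $z(\xi')$, so (G) forces $\xi^*,\xi'$ to be $j$-separable. By symmetry, the two pairs have the same level.

If $s(\xi^*,\xi')=-\sigma$, then $\sigma(f-f_{\xi^*,\xi'})$ is negative at $z(\xi^*)$ and positive at $z(\xi')$. This function depends only on the first $j-1$ coordinates, contradicting (G). Hence (b) holds.

**Proof of (c).** Fix $\xi$. For each level $j$ and sign $\sigma$, consider the functions $\sigma f_{\xi,\xi'}$ over all $\xi'$ having that level and sign with $\xi$. Let $h_j^\sigma$ be one with the largest value at $z(\xi)$, or the constant $-1$ if there are none. Every $h_j^\sigma$ is negative at $z(\xi)$.

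Let $\xi,\xi'$ have level $j$ and sign $\sigma$. Property (G) gives three facts.

- For $i<j$, neither $h_i^+$ nor $h_i^-$ is positive at $z(\xi')$.
- The function $\sigma f_{\xi,\xi'}-h_j^\sigma$ uses only the first $j-1$ coordinates and is nonpositive at $z(\xi)$. It is thus nonpositive at $z(\xi')$, so $h_j^\sigma(z(\xi'))>0$.
- Unless $h_j^{-\sigma}$ is the constant $-1$, the same reasoning applies to $h_j^\sigma+h_j^{-\sigma}$. In either case $h_j^{-\sigma}(z(\xi'))<0$.

So $s(\xi,\xi')$ is the superscript of the first function in the list $h_1^+,h_1^-,\dots,h_k^+,h_k^-$ that is positive at $z(\xi')$.

Now take $t$ pairs $(r_i,r_i')$ as in (c). Let $\xi=(r_1,\dots,r_t)$, and let $\xi^{(i)}$ be $\xi$ with its $i$-th letter replaced by $r_i'$. The signs $s_v(r_i,r_i')$ are determined by $2k$ subsets of $\{\xi^{(1)},\dots,\xi^{(t)}\}$ cut out by halfspaces.

The map $\xi'\mapsto H_\tau\xi'$ is an embedding, so by (H) the available subsets are the same for every $v$ and $\tau$. As $v$ varies, at most $(t+1)^{2k(k+1)}<2^t$ sign patterns occur. This proves (c). □

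### 3.3 Such orientations do not exist

*Proof of Theorem 3.1.* Choose the parameters in this order:

- $t$ as in Lemma 3.3;
- $P$ from Theorem 1.4, with $\beta=\mu/16$;
- $M$, a power of two larger than $P$;
- $m$ from Theorem 1.2, for the alphabet $\Sigma$, lengths $1\le M$ and $P^{|\Sigma|}$ colours;
- $n$ from Lemma 3.3.

Suppose a realisation exists, and let $s_v$ be the resulting signs. For an embedding $\kappa:\Sigma\to\Sigma^m$, put
$$w_\kappa=\sum_{\alpha\in\Sigma}\mathrm{ev}_{\kappa(\alpha)}.$$
Applied to a polynomial $F$, this gives the coefficient of $\alpha_1\cdots\alpha_\nu$ in the multilinear form of $F(\kappa(\alpha))$. Since $\deg F\le\nu$, that coefficient does not involve the constant letters of $\kappa$. Thus $w_\kappa$ depends only on the set of positions at which $\kappa$ copies its input.

Moreover, $w_\kappa$ takes the value $1$ on the product of the $\nu$ coordinates at any such position, and the value $0$ on $\mathbf 1$. Hence $w_\kappa\notin\mathcal D\cup\{0\}$.

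For each such $w$ and each $v\in\mathcal D$, define $F_{v,w}(r)=s_v(r,r+w)$ on $W$. By (a) and (b),
$$F_{v,w}(r+v)=F_{v,w}(r),\qquad F_{v,w}(r+w)=-F_{v,w}(r).$$
Let $\operatorname{dist}$ denote the probability of disagreement at a uniform $r\in W$. Write $w=w_\kappa$, $v_\alpha=\mathrm{ev}_{\kappa(\alpha)}$ and $F=F_{v_0,w}$. Since $w=\sum_\alpha v_\alpha$, the triangle inequality gives
$$1=\operatorname{dist}\big(F,F(\cdot+w)\big)\le\sum_\alpha\operatorname{dist}\big(F,F(\cdot+v_\alpha)\big)\le2\sum_\alpha\operatorname{dist}(F,F_{v_\alpha,w}).$$
As $|\Sigma|=1/\mu$, for every $\kappa$ there is a letter $\alpha$ with
$$\operatorname{dist}(F_{v_0,w},F_{v_\alpha,w})\ge\mu/2.\tag{6}$$

For each $w$, use (c) and Theorem 1.4 to partition $\mathcal D$ into at most $P$ numbered classes, such that the functions $F_{v,w}$ in each class are within distance $\mu/8$ of one another. A maximal $\mu/16$-separated set provides such a partition. Colour $\kappa$ by the map that sends $\alpha$ to the class number of $\mathrm{ev}_{\kappa(\alpha)}$ for $w_\kappa$. Theorem 1.2 gives an embedding $\iota:\Sigma^M\to\Sigma^m$ on which this colouring is constant.

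Write $v(p)=\mathrm{ev}_{\iota(p)}$ for $p\in\Sigma^M$. All embeddings obtained by varying the $i$-th letter of $p$ have the same functional $w_\kappa$; call it $w_i$. So the class of $v(p)$ for $w_i$ depends only on $p_i$. By (6), there is a letter $\alpha^{(i)}\ne0$ such that
$$p_i=0,\quad p_i'=\alpha^{(i)}\qquad\Longrightarrow\qquad\operatorname{dist}(F_{v(p),w_i},F_{v(p'),w_i})\ge\frac\mu2-\frac{2\mu}8=\frac\mu4.$$

Using the rows of a Hadamard matrix, choose $M$ words $p$ with $p_i\in\{0,\alpha^{(i)}\}$, any two of which differ in $M/2$ positions. Sample the pair $(r,r+w_i)$ with $r$ and $i$ uniform. Under this measure, the $M$ functions $s_{v(p)}$ pairwise disagree with probability at least $\mu/8$. Since $M>P$, this contradicts (c) and Theorem 1.4. □

*Proof of Theorem 2.1, Part 2.* Negating $Y$ exchanges the two terms in the definition of $\eta$, so we may assume $\eta=\psi(a)-b$. Taking $j$-th tensor powers in Theorem 3.1 replaces $\lambda$ by $\lambda^j$ and leaves the labels unchanged.

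Suppose $a\le1/2$ and $\eta\le0$. With $\nu=1$ and $j=2$, the products equal $1/2$ or lie in $[0,1/8]$. Put $c=2(1+a)/3\in[0,1]$, and replace $x$ and $y$ by the unit vectors
$$(\sqrt c\,x,\ \sqrt{1-c}),\qquad(\sqrt c\,y,\ -\sqrt{1-c}).$$
Positive pairs now have product $3c/2-1=a$. Negative pairs have product at most $9c/8-1=\psi(a)\le b$.

Suppose instead that $a>1/2$ and $\eta<0$, so that $a<b^{1/3}<1$. Since $\lambda\to1$ as $\nu\to\infty$, some power $\lambda^j$ lies in $[a,b^{1/3}]$. The corresponding examples have gap $(b,a)$. □

## 4. COROLLARIES, DISCUSSION, AND LINKS WITH EARLIER WORK

**Corollary 4.1 (The critical margin).** *For $0<\gamma\le1$, the dimension $K(\gamma,-\gamma)$ is finite if and only if $\gamma>1/7$. In that case, for an absolute constant $C$,*
$$K(\gamma,-\gamma)\le\exp\exp\big((\gamma-1/7)^{-C}\big).$$

*Proof.* For $\gamma\le1/2$ we have $\eta=(7\gamma-1)/4$, and $\gamma>1/7$ implies $J\le111$. Apply Theorem 2.1. Larger margins follow by monotonicity, after increasing $C$. □

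Similarity search often compares a cosine with a nonzero threshold. The symmetry between acute and obtuse angles found in [16] for a single pair also holds for the critical gap.

**Corollary 4.2 (Nonzero thresholds).** *Let $\gamma>0$ and $|\tau|+\gamma\le1/2$. Then $K(\tau+\gamma,\tau-\gamma)$ is finite if and only if $7\gamma>1+|\tau|$.*

*Proof.* In this range, $\eta=(7\gamma-1-|\tau|)/4$. □

**Corollary 4.3 (Euclidean distances).** *Let $c>1$. Consider finite sets $X,Y$ in Euclidean space such that each pair $(x,y)\in X\times Y$ is either near, $\|x-y\|\le1$, or far, $\|x-y\|\ge c$. We seek maps $\phi,\phi'$ into $\mathbb R^k$ and a radius $\rho$ such that $\|\phi(x)-\phi'(y)\|<\rho$ exactly for the near pairs.*

1. *If $c>\sqrt3$, some $k$ depending only on $c$ always suffices.*
2. *If $c<\sqrt3$, no fixed $k$ suffices.*

*Proof.*

1. The kernel $2^{-\|x-y\|^2}$ is positive definite. It gives unit vectors with gap $(b,a)$, where $a=1/2$ and $b=2^{-c^2}<1/8$. Both $\psi(a)-b=1/8-b$ and $\psi(-b)+a=(1-3b)/4$ are positive. Take a realisation from Theorem 2.1, normalise its vectors, and set $\rho=\sqrt2$.
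2. In Theorem 3.1, the squared distances equal $2-2\lambda$ or are at least $2-2\lambda^3$. The ratio $1+\lambda+\lambda^2$ exceeds $c^2$ for large $\nu$, so rescaling gives admissible sets. Suppose suitable maps into $\mathbb R^k$ exist. For small $\zeta>0$, the matrix $\rho^2-\zeta-\|\phi(x)-\phi'(y)\|^2$ has the signs of the labels and rank at most $k+2$. Theorem 3.1 rules this out for every fixed $k$. □

**Earlier structure theorems.** Part 1 of Theorem 2.1 is closest in spirit to Host's idempotent theorem [15], and to the conjecture of Hambardzumyan, Hatami and Hatami [10] that Boolean matrices of bounded factorisation norm are built from boundedly many equality tests; see also [3]. In that setting the dot products must equal the matrix entries. Here they only have to avoid an interval, and Part 2 shows that its width is decisive.

Our chains are a finite version of alternating orthogonal projections, which Chevalier and Hrushovski [6] combine with weak limits in a model-theoretic setting. Splitting positive and negative inputs while tracking a subadditive cost is a standard device in formula complexity [18].

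**Earlier lower-bound methods.** The use of finite fields follows the suggestion in [8] concerning the problems of [21]. Products of random affine functions come from Reed–Muller testing [1]. Ramsey arguments have been used for constant-cost communication in [11], and for completions of partial margin classes in [5].

## 5. AN APPLICATION TO COMPRESSIVE CLASSIFIERS

Let $\mathcal X$ be a finite set of unit vectors. Let $\mathcal H$ be a finite class of linear classifiers with unit parameter vectors $w$ satisfying $|w^Tx|\ge\gamma$ for every $x\in\mathcal X$.

Gaussian RP to $k$ dimensions flips each prediction with probability at most $\exp(-k\gamma^2/2)$ [7]. So for every target in $\mathcal H$ and every distribution on $\mathcal X$, the expected approximation error is at most $\epsilon$ once $k\ge2\gamma^{-2}\log(1/\epsilon)$. Our results determine when a feature map tailored to the class can make this error zero.

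**Corollary 5.1.**

1. *If $\gamma>1/7$, every such class has a feature map into $\mathbb R^{K(\gamma,-\gamma)}$ under which all its classifiers remain linear.*
2. *If $\gamma\le1/7$, then for every $k$ some such class has no feature map into $\mathbb R^k$ with this property, even if bias terms are allowed.*

*Proof.* A realisation supplies both the feature map and the new parameter vectors. Conversely, on a finite domain a representation with biases gives a realisation in one more dimension, after perturbing the biases to remove ties. Apply Corollary 4.1. □

At margin $1/7$, therefore, $\lceil98\log(1/\epsilon)\rceil$ random features achieve expected error $\epsilon$, while no fixed number of features achieves error zero for all classes. This is an unbounded separation between probabilistic and exact dimension complexity, of the kind asked for by Kamath, Montasser and Srebro [17]. By Part 1, no larger margin permits such a separation.

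## 6. CONCLUSIONS

When no pair of vectors from two finite sets is close to orthogonal, the need for the dimension to grow is governed by a sharp threshold. Above margin $1/7$, boundedly many equality tests determine all signs, and a bounded dimension suffices. At margin $1/7$ the dimension is unbounded. For Euclidean distances between two sets, the corresponding threshold is the ratio $\sqrt3$.

Several questions remain. We have not decided the ratio $c=\sqrt3$ itself, nor the whole curve $\eta=0$ outside $-1/2\le b<a\le1/2$. We do not know the true behaviour of $K(\gamma,-\gamma)$ as $\gamma$ decreases to $1/7$. It would also be useful to construct the maps efficiently in the range where they exist.
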